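\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\mathcal T}
\newcommand{\Ray}{\mathcal R}
\newcommand{\Ene}{\mathcal E}
\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\support}{supp}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}
\title[Computing the $L^1$ optimal transport map]{Computing the $L^1$ optimal transport map: stability, regularity, and FEM error estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

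\begin{abstract}
Monge's problem with the Euclidean distance as cost has many solutions, exactly one of which is monotone along the transport rays. We prove that, in every dimension and for all bounded densities of bounded variation, this map depends H\"older continuously on the two marginals in the Wasserstein distance and has a fractional derivative. We also prove that it can be computed, with an algebraic rate of convergence, from finite element minimizers of the transport energy. No convexity, positivity, or separation of the supports is assumed. The proofs rest on a second order expansion of the Kantorovich potential with a power remainder.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{$L^1$ optimal transport maps}
Given two densities $\rho^+,\rho^-$ on $\R^d$, $d\ge2$, with the same mass, Monge's problem is
\begin{equation}\label{eq:monge}
W:=W_1(\rho^+,\rho^-)=\min\left\{\int|T(x)-x|\,\rho^+(x)\,dx:\ T_\#\rho^+=\rho^-\right\}.
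\end{equation}
Minimizers exist \cite{EG,TW,CFM,Am}, but they are far from unique, because mass can be rearranged along the segments on which it travels, called \emph{transport rays}. Exactly one minimizer preserves the order on each ray \cite{FM}. It is also the minimizer with the least quadratic cost \cite[Section 3.1]{Sa15}. We call it the \emph{Monge map} and reserve the letter $T$ for it.

Set $f:=\rho^+-\rho^-$. The optimal transport density $\mu^*$ and the Kantorovich potential $u$ solve the Monge--Kantorovich equations
\begin{equation}\label{eq:MK}
-\divergence(\mu^*\nabla u)=f,\qquad |\nabla u|\le1,\qquad |\nabla u|=1\ \ \mu^*\text{-a.e.}
\end{equation}
Evans and Gangbo \cite{EG} constructed an optimal map from the flux $q^*:=\mu^*\nabla u$. Following Dacorogna and Moser \cite{DM}, they let the mass flow for $0\le s\le1$ along the field $-q^*/((1-s)\rho^++s\rho^-)$. This construction is one of the reasons for computing $\mu^*$, and it was carried out numerically by Facca, Daneri, Cardin, and Putti \cite{FDCP}. Piazzon, Facca, and Putti \cite{PFP} then proved that finite element minimizers of the transport energy converge to $\mu^*$ in the weak$^*$ topology. Their theorem has no rate, and it gives no information on the flow.

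For strictly convex costs there is by now a rich theory of quantitative stability and numerical error for optimal maps, see for instance \cite{LN,DeMe,MT,Fo}. There the map is a function of the gradient of the potential. In \eqref{eq:monge} the gradient only gives the direction of the displacement. Its length depends on how neighbouring rays spread, that is, on the \emph{second} derivatives of $u$, which a duality gap does not control. Entropic regularization does not avoid the difficulty, since it selects a different optimal plan \cite{NZ}.

Little is known about the regularity of $T$ either. In the plane, for continuous positive densities on disjoint convex sets, it is continuous in the interior of the rays \cite{FGP}. It need not be Lipschitz for smooth densities \cite{LSW}, nor H\"older continuous for continuous ones \cite{CI}. Moreover, $\mu^*$ need not be of bounded variation when the data are \cite{Dw}. To our knowledge, the literature contains no modulus of stability, no global fractional regularity estimate, and no numerical error bound for $T$ with general data.

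\subsection{Our study}
We obtain all three for the following class. Let $\Omega:=(0,1)^d$ and $\|g\|_*:=\|g\|_\infty+|Dg|(\R^d)$.

\begin{definition}[Admissible data]
A pair $(\rho^+,\rho^-)$ of non-negative functions is \emph{admissible} if they vanish outside $\Omega$, have the same integral, and satisfy $\|\rho^+\|_*+\|\rho^-\|_*\le1$.
\end{definition}

Up to scaling, this covers all compactly supported densities in $L^\infty\cap BV$, for instance uniform densities on bounded sets of finite perimeter. The supports may overlap. We describe the output of a numerical method only through its cost and its weak residuals.

\begin{definition}[Approximate solutions]\label{def:approx}
Let $\nu^\pm$ be non-negative measures and $q$ an $\R^d$-valued measure on $\overline\Omega$. The triple $(\nu^+,\nu^-,q)$ is a \emph{$\gamma$-solution} if $|q|(\overline\Omega)\le W+\gamma$ and, whenever $\|\psi\|_{C^2(\overline\Omega)}\le1$,
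\[
\left|\int\nabla\psi\cdot dq-\int f\psi\,dx\right|\le\gamma,\qquad
\left|\int\psi\,d\nu^\pm-\int\psi\rho^\pm dx\right|\le\gamma .
\]
\end{definition}

Fix an even probability density $\eta\in C_c^\infty(B_1)$. Set $\eta_r:=r^{-d}\eta(\cdot/r)$ and $g_r:=\eta_r*g$. With a triple as above we associate the flow
\begin{equation}\label{eq:flow}
\frac{d}{ds}Y_s=-\frac{q_r(Y_s)}{\sigma_s(Y_s)},\quad Y_0(x)=x,\qquad
\sigma_s:=(1-s)\nu^+_r+s\nu^-_r+r .
\end{equation}

\begin{problem}\label{prob}
Can $r$ be chosen, in terms of $\gamma$ alone, so that $Y_1$ approximates the Monge map with an error bounded by a power of $\gamma$?
\end{problem}

Our main result, Theorem \ref{thm:main}, answers this question positively. There are $\alpha,C>0$, depending only on $d$, such that
\[
\int|Y_1-T|\,\rho^+dx\le Cr^\alpha\qquad\text{whenever }\gamma\le r^{3d+19}\le1 .
\]
We deduce, with $\alpha':=\alpha/(3d+19)$, the H\"older stability of the Monge map (Theorem \ref{thm:stab}),
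\[
\int|T-\tilde T|\min\{\rho^+,\tilde\rho^+\}\,dx\le C\big(W_1(\rho^+,\tilde\rho^+)+W_1(\rho^-,\tilde\rho^-)\big)^{\alpha'},
\]
and its fractional differentiability, $\rho^+T\in W^{s,p}(\R^d)$ for $sp<\alpha'$ (Corollary \ref{cor:reg}). We also deduce that the discretization of \cite{PFP}, followed by \eqref{eq:flow}, computes $T$ with an algebraic rate (Theorem \ref{thm:fem}). The exponent we obtain is small, of order $d^{-5}$, and we do not claim that it is optimal. Unlike for the quadratic cost, some regularity of the target is necessary (Remark \ref{rem:example}).

After recalling the geometry of rays (Section \ref{sec:rays}), we show that the pointwise Hessian of $u$ has a power modulus of continuity outside a small set (Section \ref{sec:hessian}). We test \eqref{eq:MK} with convex functions of the Pl\"ucker coordinates of the rays. The simplest choice gives a bound on $\int\mu^*|D^2u|^2$, in the spirit of \cite{DEP}. The gain comes from choosing a Brenier potential, a device that we take from Serre's proof of compensated integrability \cite{Se}.

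The pointwise Hessian does not see the kinks of $u$, which may be dense. Their contribution has one sign near the sources and the opposite sign near the sinks. Comparing two points of the same ray, we show that it is negligible and obtain a true Taylor expansion (Section \ref{sec:taylor}). This is a counterpart, for \eqref{eq:MK}, of the $W^{3,\epsilon}$ estimate for uniformly elliptic equations \cite{ASS} and of the Besov estimates of \cite{KT} for the Monge--Amp\`ere equation.

The expansion implies that most particles of \eqref{eq:flow} travel almost as far as $T$ prescribes. Since their total mileage is at most about $W$, they cannot travel much farther (Section \ref{sec:flow}). Mollified flows of this type were used in \cite{Sa14} to decompose fluxes into paths. The applications are in Section \ref{sec:appl}.

\section{Transport rays}\label{sec:rays}
Until the end of Section \ref{sec:flow} we fix an admissible pair, with Borel representatives, and write $\mu:=\mu^*$. The positive and negative parts of $f$ are $f_+$ and $f_-$. The letters $c,C$ denote positive constants that depend only on $d$, and \emph{small} means smaller than such a constant. Matrices carry the operator norm.

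Let $u$ maximize $\int fu$ among the $1$-Lipschitz functions on $\R^d$, so that $\int fu=\int\mu=W$. Adding a constant, we have $0\le u\le\sqrt d$ on $\Omega$. Replacing $u$ by $\max\{0,\min\{u,\sqrt d-\dist(\cdot,\Omega)\}\}$, we may assume that this holds on $\R^d$ and that $u$ vanishes outside $B_C$.

A \emph{ray} is a maximal open segment on which $u$ has slope $1$. The rays are disjoint and have length at most $\sqrt d$. On their union $\Tr\subset B_C$ the function $u$ is differentiable, and we set
\[
e(x):=\nabla u(x),\qquad x_t:=x+te(x).
\]
The ray through $x$ is $\{x_t:t\in I_x\}$, where $I_x=(-\ell_-(x),\ell_+(x))$. We put $\ell:=\min\{\ell_-,\ell_+\}$. The following facts are classical, see \cite{EG,CFM,FM} and, for the Jacobian and the mass balance, also \cite[Sections 2--4]{Kl}.

\begin{proposition}\label{prop:rays}
After a Lebesgue negligible union of rays is removed from $\Tr$, the following hold.
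\begin{enumerate}[i)]
\item There is a Borel field $A$ of symmetric matrices on $\Tr$, equal a.e.\ to the approximate differential of $\nabla u$, such that $Ae=0$ and, for $t\in I_x$,
\[
I+tA(x)>0,\qquad A(x_t)=A(x)(I+tA(x))^{-1}.
\]
\item Set $J(x,t):=\det(I+tA(x))$ and $\Ray g(x):=\int_{I_x}g(x_t)J(x,t)\,dt$. There is a set $\Sigma$, meeting each ray once, such that $\int_\Tr g\,dx=\int_\Sigma\Ray g\,d\mathcal H^{d-1}$ for every Borel $g\ge0$.
\item Outside $\Tr$ we have $f=\mu=0$ a.e. On $\Tr$ we have $\Ray f=0$, and $\mu$ has the representative
\[
\mu(x)=\int_0^{\ell_+(x)}f(x_t)J(x,t)\,dt\ge0 .
\]
\item For $\rho^+$-a.e.\ $x$ we have $T(x)=x$ if $x\notin\Tr$, and $T(x)=x_{-\tau(x)}$ if $x\in\Tr$. Here $\tau(x)$ is the first zero in $[0,\ell_-(x)]$ of the non-increasing function
\[
n(x,t):=\mu(x)-\int_{-t}^0\rho^-(x_s)J(x,s)\,ds .
\]
\end{enumerate}
\end{proposition}

We set $\mu=\tau=0$ outside $\Tr$, so that $\int\tau\rho^+=W$. By iii), $\mu$ vanishes outside $\overline\Omega$. Since $J(x,s+t)=J(x,s)J(x_s,t)$, the function
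\[
m(x,t):=\mu(x_t)J(x,t)
\]
is Lipschitz in $t$, vanishes at both ends of $I_x$, and satisfies $\partial_tm=-f(x_t)J(x,t)$. For the same reason $\Ray(\Ray g)(x)=|I_x|\,\Ray g(x)$, whence
\begin{equation}\label{eq:R}
\int_\Tr\Ray g\,dx\le\sqrt d\int g\,dx\qquad(g\ge0).
\end{equation}
By i) we have $-1/\ell_+\le A\le1/\ell_-$. Computing $\mu(x)$ from the nearer end of the ray, we get
\begin{equation}\label{eq:basic}
|A|\le1/\ell,\qquad \mu\le2^d\ell\le C .
\end{equation}
Comparison of $u$ with the cones whose vertices are $x_{\pm\ell(x)}$ gives
\begin{equation}\label{eq:C11}
|u(y)-u(x)-e(x)\cdot(y-x)|\le\frac{|y-x|^2}{2\ell(x)}\qquad(x\in\Tr,\ y\in\R^d).
\end{equation}
In particular $e$ is $3/\lambda$-Lipschitz on $\{\ell\ge\lambda\}$. The function $z\mapsto\int f(x)u(x+z)\,dx$ has second derivatives bounded by $|Df|(\R^d)\le1$. Hence, for any even probability density $k$,
\begin{equation}\label{eq:second}
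\int f\,(k*u)\,dx\ge W-\int|z|^2k(z)\,dz .
\end{equation}

Let $\phi_\lambda(z)$ equal $|z|$ for $|z|\ge\lambda$ and $(|z|^2+\lambda^2)/(2\lambda)$ otherwise, and define
\[
u^\lambda(x):=\inf_y\{u(y)+\phi_\lambda(x-y)\}.
\]
This function is $1$-Lipschitz, and it satisfies $u^\lambda\ge u$ and $D^2u^\lambda\le I/\lambda$. It touches $u$ on $\{x\in\Tr:\ell_-(x)\ge\lambda\}$, as one sees by taking $y=x_{-\lambda}$. On this set, therefore, $\nabla u^\lambda=e$ everywhere, and the Alexandrov Hessian of $u^\lambda$ equals $A$ a.e.

The words \emph{by symmetry} will refer to the change $(u,f)\mapsto(-u,-f)$, which preserves $\mu$ and exchanges $\ell_+$ with $\ell_-$.

\section{Continuity of the Hessian outside a small set}\label{sec:hessian}
Write $E_\epsilon:=\{\mu\ge\epsilon\}$ and $N_0:=d(d+9)+4$. In this section we prove the following statement of Lusin type.

\begin{theorem}\label{thm:hessian}
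For small $\epsilon$ there is a Borel set $S\subset E_\epsilon$ with $|E_\epsilon\setminus S|\le\epsilon$ such that $|A(x)-A(y)|\le\epsilon$ for all $x,y\in S$ with $|x-y|\le\epsilon^{N_0}$.
\end{theorem}

\subsection{A family of second order estimates}
We first show that few sources lie near the lower end of their ray.

\begin{lemma}\label{lem:short}
As $\lambda\to0$ we have $\int_{\Tr\cap\{\ell_-<\lambda\}}f_+\,dx=o(\lambda)$.
\end{lemma}
\begin{proof}
By Fatou's Lemma, $V:=\liminf_j\Ray|\nabla f_{2^{-j}}|$ is integrable on $\Sigma$. Since $\sum_j\|f_{2^{-j}}-f\|_1<\infty$, on almost every ray $f_{2^{-j}}\to f$ in $L^1(J\,dt)$. On almost every ray, therefore, $f$ is locally of bounded variation and $\int J\,d|f'|\le V<\infty$.

Let $I_\lambda$ be the part of such a ray where $\ell_-<\lambda$. As $m\ge0$, we have $\int_{I_\lambda}fJ\le0$. Hence $\int_{I_\lambda}f_+J\le2\int_{I_\lambda}|f-a|J$ for every constant $a$. Take for $a$ a one-sided limit of $f$ at a maximum point of $J$ on $\overline{I_\lambda}$. The function $J$ is log-concave, so it is monotone on both sides of this point, and
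\[
\frac1\lambda\int_{I_\lambda}f_+J\,dt\le2\int_{I_\lambda}J\,d|f'| .
\]
The right-hand side is at most $2V$ and tends to $0$. We integrate over $\Sigma$ and use dominated convergence.
\end{proof}

Let $\xi_i(x)=a_i+K_ix$, $i=1,\dots,d$, be vector fields with $K_i$ skew-symmetric and $|\xi_i|\le\sqrt d$ on $\Omega$. On $\Tr$ we define
\[
Z_i:=\xi_i\cdot e,\qquad X_i:=A\xi_i-K_ie,\qquad \Gamma:=(X_i\cdot X_j)_{i,j}.
\]
The vector $Z\in\R^d$ is constant on each ray. The vector $X_i$ is the approximate gradient of $Z_i$, and it is orthogonal to $e$.

\begin{proposition}\label{prop:bochner}
If $\Theta\in C^2(\R^d)$ is convex and $1$-Lipschitz, then
\[
\int\mu\,\tr\big(D^2\Theta(Z)\,\Gamma\big)\,dx\le C .
\]
\end{proposition}
\begin{proof}
For $p\in\R^d$ and a symmetric matrix $M$, write $\xi\cdot p:=(\xi_i(x)\cdot p)_i$ and
\[
F(x,p,M):=\sum_{i,j}\partial_{ij}\Theta(\xi\cdot p)\;\xi_i\cdot(M\xi_j-K_jp).
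\]
This function is non-decreasing in $M$. So there is $\Lambda$, depending on $\Theta$ and the $\xi_i$, such that $\pm F\le\Lambda/\lambda$ whenever $x\in\overline\Omega$, $|p|\le1$, $\lambda\le1$, and $\pm M\le I/\lambda$. Let $g:=F(x,e,A)$, and let $g^\lambda$ be its truncation at the levels $\pm\Lambda/\lambda$.

If $v$ is smooth, then $F(x,\nabla v,D^2v)$ is the divergence of $\sum_i\partial_i\Theta(\xi\cdot\nabla v)\xi_i$. This field is bounded by $C$ on $\overline\Omega$, so that
\[
\int f_+F(x,\nabla v,D^2v)\,dx\ge-C|Df_+|(\R^d)\ge-C .
\]
We apply this to mollifications of $u^\lambda$. Their gradients and Hessians converge a.e., and the integrands are bounded from above. By Fatou's Lemma the inequality holds for $u^\lambda$ with its Alexandrov Hessian.

Almost everywhere on $\Omega\cap\{\ell_-\ge\lambda\}$ we have $F(x,\nabla u^\lambda,D^2u^\lambda)=g\le g^\lambda$. On the rest of $\Omega\cap\Tr$ the left-hand side is at most $g^\lambda+2\Lambda/\lambda$. Lemma \ref{lem:short} thus gives $\int f_+g^\lambda\ge-C-o(1)$. By symmetry, with $\Theta(-\,\cdot)$ in place of $\Theta$, we have $\int f_-g^\lambda\le C+o(1)$. Therefore
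\begin{equation}\label{eq:fg}
-\int fg^\lambda\,dx\le C+o(1).
\end{equation}

Along a ray, $A'=-A^2$ and $\xi_i'=K_ie$. Consequently $X_j'=-AX_j$ and
\[
(\xi_i\cdot X_j)'=(K_ie-A\xi_i)\cdot X_j=-X_i\cdot X_j .
\]
As $Z$ is constant, $g'=-\tr(D^2\Theta(Z)\Gamma)\le0$. We integrate by parts on each ray, using that $g^\lambda$ is bounded, that $m'=-fJ$, and that $m$ vanishes at the ends. This gives
\[
-\int fg^\lambda\,dx=\int_{\{|g|<\Lambda/\lambda\}}\mu\,\tr\big(D^2\Theta(Z)\Gamma\big)\,dx .
\]
It remains to let $\lambda\to0$ in \eqref{eq:fg}.
\end{proof}

\begin{corollary}\label{cor:thin}
For $0<\epsilon\le1$ we have $\int_{\{\mu<\epsilon\}}|f|\,dx\le C\epsilon^{1/4}$.
\end{corollary}
\begin{proof}
Taking for $\xi_i$ the coordinate vectors and $\Theta(z)=\sqrt{1+|z|^2}$, we get $\int\mu|A|^2\le C$. Let $\varphi:=f_\varrho$. On each ray, the function $\min\{\mu,\epsilon\}J\varphi$ vanishes at the ends, and $J'=J\tr A$. Integrating its derivative we obtain
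\[
\int_{\{\mu<\epsilon\}}f\varphi=\int\min\{\mu,\epsilon\}\,e\cdot\nabla\varphi+\epsilon\int_{E_\epsilon}\varphi\tr A
\le\epsilon+C\sqrt\epsilon\int_\Omega\sqrt\mu\,|A|\le C\sqrt\epsilon .
\]
Let $\varrho\to0$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Compensated integrability}
The image of $Z$ has dimension $d-1$. We can thus find a convex Lipschitz function whose Hessian determinant is very large near this image. Proposition \ref{prop:bochner} then forces the local averages of $\Gamma$ to be nearly singular.

\begin{proof}[Proof of Theorem \ref{thm:hessian}]
Let $c_0$ be a small dimensional constant. The constants $c,C$ below do not depend on it until it is fixed at the end of Step 3. Take $x_0\in E_\epsilon$ and a unit vector $\omega$, and put $E:=E_\epsilon\cap B(x_0,c_0\epsilon)$. On $E$ we have $\ell\ge2^{-d}\epsilon$ and $|A|\le C/\epsilon$.

\emph{Step 1: coordinates.} Let $v_1,\dots,v_{d-1},v_d=e(x_0)$ be an orthonormal basis. Choose
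\[
\xi_i(x):=\big(v_i\cdot(x-x_0)\big)v_d-\big(v_d\cdot(x-x_0)\big)v_i\quad(i<d),\qquad \xi_d:=\omega .
\]
On $E$ we have $|X_i-v_i|\le Cc_0$ for $i<d$, so these vectors form a basis of $e^\perp$. Hence
\[
X_d=A\omega=\sum_{i<d}b_iX_i,\qquad b=b(x)\in\R^{d-1},\quad |b|\le C/\epsilon .
\]
For $\theta=(\theta',\theta_d)\in\R^{d-1}\times\R$ it follows that
\begin{equation}\label{eq:Gamma}
\Gamma\theta\cdot\theta\ge\tfrac12|\theta'+\theta_db|^2 .
\end{equation}

Sliding a point of $E$ along its ray by at most $2c_0\epsilon$, we reach the hyperplane $x_0+v_d^\perp$. This does not change $Z$, and it keeps $\ell\ge2^{-d-1}\epsilon$. Thus $Z(E)$ is the image, under a $C/\epsilon$-Lipschitz map, of a subset of a $(d-1)$-dimensional ball of radius $\epsilon$. Set $\varrho:=\epsilon^{d(d+9)}$. Then $Z(E)$ meets at most $C\varrho^{1-d}$ cubes of any grid of side $\varrho$, and their union $U$ has $|U|\le C\varrho$. Averaging over translations, we choose the grid so that the points $x\in E$ with $Z(x)$ within $\epsilon^2\varrho$ of a face have measure at most $C\epsilon^{d+2}$.

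\emph{Step 2: the test function.} By the theorems of Brenier and McCann \cite{Br,Mc}, there is a convex $1$-Lipschitz function $\Theta_0$ on $\R^d$ whose gradient maps the uniform probability on $U$ to the one on $B_1$. Its Alexandrov Hessian satisfies $\det D^2\Theta_0=|B_1|/|U|\ge c/\varrho$ a.e.\ in $U$. Let $M_Q$ be the mean of this Hessian on a cube $Q\subset U$. By the concavity of $\det^{1/d}$ we have $\det M_Q\ge c/\varrho$. Let $\Theta$ be the convolution of $\Theta_0$ with a smooth compactly supported probability density that exceeds $c\varrho^{-d}$ on $B_{\sqrt d\varrho}$. Then $D^2\Theta\ge cM_Q$ on $Q$.

Put $E_Q:=E\cap Z^{-1}(Q)$. Let $b_Q$ and $V_Q$ be the means of $b$ and of $|b-b_Q|^2$ on $E_Q$. By \eqref{eq:Gamma},
\[
\int_{E_Q}\Gamma\,dx\ge\frac{|E_Q|}2\begin{pmatrix}I&b_Q\\ b_Q^t&|b_Q|^2+V_Q\end{pmatrix},
\]
and the last matrix has determinant $V_Q$. For positive semidefinite matrices, $\tr(MM')\ge d(\det M\det M')^{1/d}$. Proposition \ref{prop:bochner} therefore gives
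\[
C\ge c\,\epsilon\sum_Q\tr\Big(M_Q\int_{E_Q}\Gamma\Big)\ge c\,\epsilon\,\varrho^{-1/d}\sum_Q|E_Q|V_Q^{1/d}.
\]
As $V_Q\le C\epsilon^{-2}$, we find $\sum_Q|E_Q|V_Q\le C\epsilon^{-3}\varrho^{1/d}=C\epsilon^{d+6}$. Remove from $E$ the points where $|b-b_Q|>\epsilon^2$, and the points near the faces described in Step 1. They have measure at most $C\epsilon^{d+2}$. If $x,y$ are among the remaining points and $|x-y|\le\epsilon^{N_0}=\epsilon^4\varrho$, then $Z(x)$ and $Z(y)$ lie in the same cube. Hence $|b(x)-b(y)|\le2\epsilon^2$.

\emph{Step 3: conclusion.} For such $x,y$ and $i<d$ we have
\[
|X_i(x)-X_i(y)|\le c_0\epsilon|A(x)-A(y)|+C|x-y|/\epsilon .
\]
It follows that $|(A(x)-A(y))\omega|\le C\epsilon^2+Cc_0|A(x)-A(y)|$. We let $\omega$ run through a basis and fix $c_0$ so small that the last term can be absorbed. We get $|A(x)-A(y)|\le C\epsilon^2\le\epsilon$.

Finally, cover $E_\epsilon$ by $C\epsilon^{-d}$ balls $B(x_0,c_0\epsilon/2)$ with $x_0\in E_\epsilon$, and remove the exceptional points of all the doubled balls. Their total measure is at most $C\epsilon^2\le\epsilon$.
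\end{proof}

\section{Second order expansion of the potential}\label{sec:taylor}
For $x\in\Tr$ let
\[
P_x(y):=u(x)+e(x)\cdot(y-x)+\tfrac12A(x)(y-x)\cdot(y-x).
\]
We fix a small $\kappa$ and set
\[
L:=\kappa^{-d-1},\qquad N_1:=(d+2)N_0,\qquad N_2:=192(d+1)^2N_1+4(d+1).
\]
For $x\in E_{4\kappa}$, let $H_x$ be the connected component of $\{t:m(x,t)\ge3\kappa\}$ that contains $0$.

\begin{theorem}\label{thm:taylor}
Let $\kappa$ be small and $0<R\le\kappa^{N_2}$. There is a set $G\subset E_{4\kappa}$ with $|E_{4\kappa}\setminus G|\le\kappa$ such that, for all $x\in G$ and $t\in H_x$,
\[
|u-P_{x_t}|\le L^{-14}R^2\qquad\text{on }B(x_t,R).
\]
\end{theorem}

We record some elementary bounds. If $x\in E_{4\kappa}$, then $|A(x)|\le C/\kappa$, so $J(x,t)\le C\kappa^{1-d}$. If moreover $m(x,t)\ge\kappa$, then $J(x,t)\ge c\kappa$ and $\mu(x_t)\ge c\kappa^d$. By \eqref{eq:basic}, for such $t$ and for every $t'\in I_x$,
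\begin{equation}\label{eq:L}
J(x,t)^{\pm1}\le L,\quad 1/\ell(x_t)\le L,\quad |A(x_t)|\le L,\quad |I+(t'-t)A(x_t)|\le L .
\end{equation}
The inverse of the last matrix is $I+(t-t')A(x_{t'})$. Note also that $|\partial_tm|\le\kappa L$.

The next lemma says that neighbouring rays gain and lose mass in nearly the same way.

\begin{lemma}\label{lem:good}
For small $\epsilon$ there is a Borel set $S\subset E_\epsilon$ with $\int_{\R^d\setminus S}|f|\le C\epsilon^{1/4}$ and the following property. If $x,y\in S$ and $|x-y|\le\epsilon^{N_1}$, then $|A(x)-A(y)|\le\epsilon$ and
\[
\big|\big(m(x,t)-\mu(x)\big)-\big(m(y,t)-\mu(y)\big)\big|<\epsilon\qquad\text{for all }t\in\overline{I_x}\cap\overline{I_y}.
\]
\end{lemma}
\begin{proof}
Let $\varrho:=\epsilon^3$. Take the set given by Theorem \ref{thm:hessian} for $\epsilon^{d+2}$, intersect it with $E_\epsilon$, and remove the points where $\Ray|f-f_\varrho|>\epsilon^2$. By \eqref{eq:R}, the latter have measure at most $C\epsilon$. The bound on the integral of $|f|$ then follows from Corollary \ref{cor:thin}.

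On $S$, the quantity $\mu(x)-m(x,t)$ differs by at most $\epsilon^2$ from $\int_0^tf_\varrho(x_s)J(x,s)\,ds$. For $x,y$ as in the statement we have
\begin{gather*}
|J(x,s)-J(y,s)|\le C\epsilon^{1-d}|A(x)-A(y)|\le C\epsilon^3,\\
|f_\varrho(x_s)-f_\varrho(y_s)|\,J(x,s)\le C\epsilon^{-d-3}|x-y|\le C\epsilon^3 .
\end{gather*}
The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:taylor}]
Set $\beta:=L^{-24}$, $\epsilon:=\beta^{8(d+1)}$, and $R_0:=L^4R$. The choice of $N_2$ gives $R_0\le\epsilon^{N_1}$. Let $S$ be as in Lemma \ref{lem:good}, and let
\[
S^\circ:=\{x\in S:\ |B(x,R_0)\setminus S|\le\beta^{d+1}|B_{R_0}|\}.
\]
Since $\|f(\cdot+z)-f\|_1\le|z|$, Chebyshev's inequality gives
\[
\int_{\R^d\setminus S^\circ}|f|\le C\beta^{-d-1}(\epsilon^{1/4}+R_0)\le C\beta^{d+1}.
\]
Let $G$ be the set of $x\in E_{4\kappa}$ with $\Ray(|f|\chi_{\R^d\setminus S^\circ})(x)<\kappa$. By \eqref{eq:R}, $|E_{4\kappa}\setminus G|\le\kappa$. Fix $x\in G$ and write $e=e(x)$.

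\emph{Step 1: two points at the same level of $m$.} The image of $\{t:x_t\notin S^\circ\}$ under $m(x,\cdot)$ has measure less than $\kappa$, because $|\partial_tm|=|f|J$. Pick $k\in(\kappa,2\kappa)$ outside this image. Let $(t_-,t_+)$ be the component of $\{m(x,\cdot)>k\}$ that contains $0$, and put $x^\pm:=x_{t_\pm}$ and $\lambda:=t_+-t_-$. Then $x^\pm\in S^\circ$, the bounds \eqref{eq:L} hold on $[t_-,t_+]$, and $H_x\subset[t_-+1/L,\,t_+-1/L]$.

We claim that $\ell_-(y)\ge\lambda$ for every $y\in S\cap B(x^+,R_0)$. Indeed, $m(x^+,t)\ge\mu(x^+)$ for $t\in[-\lambda,0]$. If $\ell_-(y)<\lambda$, then Lemma \ref{lem:good} at $t=-\ell_-(y)$ gives $0=m(y,t)>\mu(y)-\epsilon\ge0$, which is absurd.

\emph{Step 2: one-sided bounds at $x^\pm$.} Let $v(a):=(u^\lambda-P_{x^+})(x^++a)$. We have $D^2v\le2LI$. Moreover $|v(a)|\le L|a|^2$: the lower bound follows from $u^\lambda\ge u$ and \eqref{eq:C11}, and the upper bound from $u^\lambda\le u(x^-)+\phi_\lambda(\cdot-x^-)$. These two properties imply $|\nabla v(a)|\le CL|a|$ wherever $v$ is differentiable. By Step 1, for $y\in S\cap B(x^+,R_0)$ we have $e(y)=\nabla u^\lambda(y)$, so that
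\begin{equation}\label{eq:eLip}
|e(y)-e|\le CL|y-x^+| .
\end{equation}
For almost every such $y$ we also have $D^2v(y-x^+)=A(y)-A(x^+)\le\epsilon I$.

Let $\tilde v:=\eta_{\beta R_0}*v$. The singular part of $D^2v$ is non-positive and $x^+\in S^\circ$. Hence on $B_{R_0/2}$ we have
\[
D^2\tilde v\le(\epsilon+CL\beta^{-d}\beta^{d+1})I\le CL\beta I,\qquad |v-\tilde v|\le CL\beta R_0^2 .
\]
In addition $|\tilde v(0)|\le L\beta^2R_0^2$ and $|\nabla\tilde v(0)|\le CL\beta R_0$. Since $u\le u^\lambda$, we obtain the first of the following bounds, and the second holds by symmetry:
\begin{equation}\label{eq:oneside}
\begin{aligned}
u&\le P_{x^+}+CL\beta R_0^2&&\text{on }B(x^+,R_0/2),\\
u&\ge P_{x^-}-CL\beta R_0^2&&\text{on }B(x^-,R_0/2).
\end{aligned}
\end{equation}

\emph{Step 3: propagation.} Let $t,t'\in[t_-,t_+]$ with $s:=t'-t\ge1/L$, and set $M:=I+sA(x_t)$. Then $sA(x_t)=M-I$ and $sA(x_{t'})=I-M^{-1}$. Expanding the distance to second order we get, for $|a|,|a'|\le R_0$,
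\begin{multline}\label{eq:HL}
P_{x_t}(x_t+a)+|se+a'-a|-P_{x_{t'}}(x_{t'}+a')\\
=\frac1{2s}\big|M^{-1/2}(a'-Ma)^\perp\big|^2+O(L^2R_0^3).
\end{multline}
Here $\perp$ denotes the projection on $e^\perp$. The remainder is smaller than $\beta R_0^2$.

Let $y\in S\cap B(x^+,R_0/L^2)$. By Step 1 the point $y':=y-\lambda e(y)$ satisfies $u(y)=u(y')+|y-y'|$. By \eqref{eq:eLip} it lies in $B(x^-,R_0/2)$. The second bound in \eqref{eq:oneside}, together with \eqref{eq:HL} for $t=t_-$ and $t'=t_+$, gives
\begin{equation}\label{eq:lower}
u(y)\ge P_{x^+}(y)-CL\beta R_0^2 .
\end{equation}

Now let $t\in H_x$, $t'=t_+$, and $|a|\le R$, so that $|Ma|\le R_0/L^3$. Since $x^+\in S^\circ$, the ball $B(x^++Ma,2\beta R_0)$ contains a point $y\in S$, and \eqref{eq:lower} applies to it. Using \eqref{eq:HL} once more,
\begin{align*}
u(x_t+a)&\ge u(y)-|y-x_t-a|\\
&\ge P_{x_t}(x_t+a)-CL^2\beta^2R_0^2-CL\beta R_0^2 .
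\end{align*}
The error is at most $CL^9\beta R^2\le L^{-14}R^2$. The upper bound follows by symmetry.
\end{proof}

\section{Convergence of the flow}\label{sec:flow}
We can now solve Problem \ref{prob}. Let $\alpha:=1/(N_2+3d+3)$.

\begin{theorem}\label{thm:main}
Let $(\rho^+,\rho^-)$ be admissible, $0<r\le1$, and $\gamma\le r^{3d+19}$. For every $\gamma$-solution $(\nu^+,\nu^-,q)$, the flow \eqref{eq:flow} satisfies
\[
\int|Y_1-T|\,\rho^+dx+\big\|\,|q_r|-\mu^*\big\|_{L^1(\R^d)}\le Cr^\alpha .
\]
\end{theorem}

The left-hand side is always bounded by $C$, so we may assume that $r$ is small. We set $\kappa:=r^\alpha$, define $L$ as before, and take $R:=L^3r=\kappa^{N_2}$. Let $G$ be given by Theorem \ref{thm:taylor}. Define
\[
w(x):=\frac1{|B_R|}\int_{B(x,R)}\big(|\rho^+(y)-\rho^+(x)|+|\rho^-(y)-\rho^-(x)|\big)\,dy ,
\]
so that $\int w\le R$. By \eqref{eq:R}, the set $G':=\{x\in G:\Ray w(x)\le\sqrt R\}$ satisfies
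\[
|E_{4\kappa}\setminus G'|\le2\kappa .
\]

We need three lemmas. The first allows us to replace $q$ by $q^*$.

\begin{lemma}\label{lem:weak}
Let $0<\gamma\le1$, let $q$ be the flux of a $\gamma$-solution, and let $\varphi\in C^2(\R^d;\R^d)$ be supported within distance $2$ of $\Omega$. Then
\[
\left|\int\varphi\cdot dq-\int\varphi\cdot q^*dx\right|\le C\gamma^{1/3}\|\varphi\|_{C^2}.
\]
\end{lemma}
\begin{proof}
Assume $\|\varphi\|_{C^2}\le1$ and write $q=\omega|q|$ with $|\omega|=1$. Set $\varrho:=\gamma^{1/3}$. Let $k$ be the probability density proportional to $\exp(-\sqrt{1+|z/\varrho|^2})$, and let $p:=k*\nabla u$. Testing Definition \ref{def:approx} with $k*u$ and using \eqref{eq:second}, we find
\[
\int(1-\omega\cdot p)\,d|q|\le C(\varrho^2+\gamma/\varrho)\le C\varrho^2 .
\]
For a fixed unit vector $\omega$, the function $1-\omega\cdot p$ is the convolution of $k$ with a non-negative function, and $|\nabla k|\le k/\varrho$. Since $Dp$ is symmetric, we get
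\[
|Dp\,\omega|\le(1-\omega\cdot p)/\varrho,\qquad |\omega-p|^2\le2(1-\omega\cdot p).
\]

Let $\chi$ be a smooth function with $\chi(1)=1$ that vanishes on $[0,1/2]$, and define
\[
\Psi(x,z):=\chi(|z|)\int_{-\infty}^0\varphi(x+tz)\cdot z\,dt,\qquad \psi(x):=\Psi(x,p(x)).
\]
The $C^2$ norm of $\Psi$ on $\overline\Omega\times\overline{B_1}$ is at most $C$, and $\omega\cdot\nabla_x\Psi(x,\omega)=\omega\cdot\varphi(x)$ for unit $\omega$. Thus $\|\psi\|_{C^2(\overline\Omega)}\le C\varrho^{-2}$ and
\[
|\omega\cdot\nabla\psi-\omega\cdot\varphi|\le C\big(|\omega-p|+|Dp\,\omega|\big).
\]
Integrating against $|q|$, we get $|\int\varphi\cdot dq-\int f\psi|\le C(\varrho+\gamma\varrho^{-2})\le C\varrho$. The same estimate holds for $q^*$, with the same $\psi$.
\end{proof}

The second lemma bounds the mollified flux from below in a tube around a good ray.

\begin{lemma}\label{lem:tube}
If $x\in G'$, $t\in H_x$, and $|y-x_t|\le Lr$, then
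\[
J(x,t)\,|q^*_r(y)|\ge m(x,t)-4\kappa .
\]
\end{lemma}
\begin{proof}
For $s\in H_x$, define an affine map $\Lambda_s$ and a function $\psi_s$ by
\[
\Lambda_s(x_t+a):=x_s+(I+(s-t)A(x_t))a,\qquad \psi_s:=\eta_r(\Lambda_s^{-1}(\cdot)-y).
\]
Since $\partial_s\Lambda_s=\nabla P_{x_s}\circ\Lambda_s$, we have $\partial_s\psi_s+\nabla P_{x_s}\cdot\nabla\psi_s=0$. By \eqref{eq:L}, $\psi_s$ is supported in $B(x_s,R/2)$, and
\[
J(x,t)\int\psi_s=J(x,s),\qquad J(x,t)\int|\nabla\psi_s|\le CL^2/r=CL^5/R .
\]
Put $\bar m(s):=J(x,t)\int\mu\psi_s\ge0$, so that $\bar m(t)=J(x,t)\mu_r(y)$. By \eqref{eq:MK},
\[
\bar m'(s)-\partial_sm(x,s)=J(x,t)\int\Big(\big(f(x_s)-f\big)\psi_s+\mu\,(\nabla u-\nabla P_{x_s})\cdot\nabla\psi_s\Big).
\]
The first term is bounded by $CJ(x,t)(R/r)^dw(x_s)\le CL^{3d+2}J(x,s)w(x_s)$.

For the second term, let $z\in\Tr\cap B(x_s,R/2)$. Compare Theorem \ref{thm:taylor} with \eqref{eq:C11} at $z$, using increments of length $L^{-7}R$. This gives
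\[
|\nabla u(z)-\nabla P_{x_s}(z)|\le L^{-7}R\,\big(2+L+1/\ell(z)\big).
\]
By \eqref{eq:basic}, it follows that $\mu|\nabla u-\nabla P_{x_s}|\le CL^{-6}R$ a.e.\ in $B(x_s,R/2)$. Altogether,
\[
\int_{H_x}|\bar m'-\partial_sm|\,ds\le CL^{3d+2}\sqrt R+C/L\le\kappa/2 .
\]
At an endpoint of $H_x$ we have $m=3\kappa$ and $\bar m\ge0$. Hence
\[
J(x,t)\mu_r(y)\ge m(x,t)-7\kappa/2 .
\]
Finally, $\mu|\nabla u-e(x)|\le CLR$ on $B(y,r)$. Thus $|q_r^*(y)|\ge\mu_r(y)-CLR$, and the lemma follows because $CL^2R\le\kappa/2$.
\end{proof}

The third lemma shows that little is lost by stopping the transport slightly early. Let $\tau_\kappa(x)$ be the length of the interval $\{t\in(0,\ell_-(x)):n(x,t)>5\kappa\}$. Then $\tau_\kappa\le\tau$, and $\tau_\kappa=0$ outside $E_{4\kappa}$.

\begin{lemma}\label{lem:early}
We have $\int(\tau-\tau_\kappa)\rho^+dx\le C\kappa$.
\end{lemma}
\begin{proof}
Fix $x\in\Sigma$, write $J=J(x,\cdot)$, and set $F^\pm(s):=\int_{-\ell_-(x)}^s\rho^\pm(x_t)J(t)\,dt$. Since $m=F^--F^+$, we have $J(s)\,n(x_s,s-s')=F^-(s')-F^+(s)$ for $s'<s$. By Fubini's Theorem,
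\begin{align*}
\Ray\big((\tau-\tau_\kappa)\rho^+\big)(x)
&\le\int_{I_x}\int_{I_x}\chi_{\{0<F^-(s')-F^+(s)\le5\kappa\max J\}}\,dF^+(s)\,ds'\\
&\le5\kappa|I_x|\max_{\overline{I_x}}J\le C\kappa\int_{I_x}J .
\end{align*}
The last step holds because $J$ is a non-negative polynomial of degree less than $d$. We integrate over $\Sigma$ and recall that $|\Tr|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:weak} and Definition \ref{def:approx} to translates of $\eta_r$ and $\nabla\eta_r$. As $r$ is small, we have everywhere
\begin{equation}\label{eq:close}
|q_r-q_r^*|+|\divergence q_r+f_r|+\sum_\pm|\nu^\pm_r-\rho^\pm_r|\le C\gamma^{1/3}r^{-d-3}\le r^3 .
\end{equation}
Lemma \ref{lem:tube} with $t=0$ and $y=x$ gives $|q_r|\ge\mu-5\kappa$ on $G'$. Hence $\int(\mu-|q_r|)_+\le C\kappa$. Since $\int|q_r|\le W+\gamma=\int\mu+\gamma$, this proves the estimate for the density. We turn to the map.

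\emph{Step 1: the trajectories follow the rays.} By \eqref{eq:close}, $|\partial_s\sigma_s-\divergence q_r|\le r^3\le r^2\sigma_s$. The Jacobian formula for the smooth flow \eqref{eq:flow} then yields
\[
(Y_s)_\#(\sigma_0\,dx)\le\exp(r^2)\,\sigma_s\,dx .
\]
Let $\zeta_s(x):=\int_0^s|\dot Y_{s'}(x)|\,ds'$ be the distance travelled, and let
\[
\Delta(x):=\zeta_1(x)-u(x)+u(Y_1(x))\ge0 .
\]
We have $\int q_r^*\cdot\nabla u=\int f_ru\ge W-r^2$ by \eqref{eq:second}. Therefore
\begin{equation}\label{eq:mileage}
\begin{aligned}
\int\zeta_1\sigma_0&\le\exp(r^2)\int|q_r|\le W+Cr^2,\\
\int\Delta\,\sigma_0&\le\exp(r^2)\int\big(|q_r|-q_r\cdot\nabla u\big)\le Cr^2 .
\end{aligned}
\end{equation}
Set $\hat\rho:=\min\{\rho^+,\sigma_0\}$. Since $\sigma_0\ge\rho^+_r$, we have $\int(\rho^+-\hat\rho)\le r$. So it suffices to estimate $\int|Y_1-T|\hat\rho$. Let $G'':=\{x\in G':\Delta(x)\le r^2/\kappa\}$. By \eqref{eq:mileage},
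\begin{equation}\label{eq:G2}
\int_{E_{4\kappa}\setminus G''}\hat\rho\,dx\le C\kappa .
\end{equation}

Let $x\in G''$, and write $t:=\zeta_s(x)$, $z:=x-Y_s(x)$, and $l:=\ell_+(x)\ge c\kappa$. Then $|z|\le t$ and $u(x)-u(Y_s)\ge t-\Delta$. In particular $t\le C$. Since $u(x+le)=u(x)+l$, we also have $|le+z|\ge l+t-\Delta$. Squaring gives $e\cdot z\ge t-C\Delta/\kappa$, whence $|z-te|^2\le C\Delta/\kappa$. Thus
\begin{equation}\label{eq:follow}
|Y_s(x)-x_{-\zeta_s(x)}|\le Cr/\kappa\le Lr\qquad(0\le s\le1).
\end{equation}

\emph{Step 2: they travel far enough.} We claim that $\zeta_1(x)\ge\tau_\kappa(x)$ for $x\in G''$. Suppose not, and write $t(s):=\zeta_s(x)$. For $0\le t\le t(1)$ we then have $m(x,-t)\ge n(x,t)>5\kappa$, so that $-t\in H_x$. Consider the Lipschitz function
\[
\Phi(s):=s\,m(x,-t(s))-\int_{-t(s)}^0\rho^+(x_{t'})J(x,t')\,dt' .
\]
It satisfies $\Phi(0)=0$ and $\Phi(1)=n(x,t(1))$. Set $\rho_s:=(1-s)\rho^++s\rho^-=\rho^+-sf$. In the next lines $m$ and $J$ are evaluated at $(x,-t(s))$, and $\rho_s$ and $w$ at $x_{-t(s)}$. For a.e.\ $s$,
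\[
\Phi'=m-t'(s)J\rho_s,\qquad t'(s)\,\sigma_s(Y_s)=|q_r(Y_s)| .
\]
By \eqref{eq:follow}, the ball $B(Y_s,r)$ is contained in $B(x_{-t(s)},R)$. With \eqref{eq:close} and Lemma \ref{lem:tube}, this gives
\[
\sigma_s(Y_s)\le\rho_s+CL^{3d}w+2r,\qquad J|q_r(Y_s)|\ge m-4\kappa-Lr^3 .
\]
Hence $\Phi'\le4\kappa+Lr^3+t'(s)J\,(CL^{3d}w+2r)$. Integrating, we obtain
\[
n(x,t(1))\le4\kappa+CL^{3d}\sqrt R+CLr\le5\kappa ,
\]
which is a contradiction.

\emph{Step 3: they do not travel much farther.} By Step 2, Lemma \ref{lem:early}, and \eqref{eq:G2}, we have $\int(\tau-\zeta_1)_+\hat\rho\le C\kappa$. On the other hand $\int\tau\hat\rho\ge W-Cr$, while $\int\zeta_1\hat\rho\le W+Cr^2$ by \eqref{eq:mileage}. Therefore
\[
\int|\zeta_1-\tau|\,\hat\rho\,dx\le C\kappa .
\]
On $G''$ we have $|Y_1-T|\le|\zeta_1-\tau|+Lr$, by \eqref{eq:follow}. Elsewhere
\[
|Y_1-T|\le\zeta_1+\tau\le|\zeta_1-\tau|+2(\tau-\tau_\kappa)+2\tau_\kappa ,
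\]
and $\tau_\kappa\le C$ vanishes outside $E_{4\kappa}$. A last application of Lemma \ref{lem:early} and \eqref{eq:G2} gives $\int|Y_1-T|\hat\rho\le C\kappa=Cr^\alpha$.
\end{proof}

\section{Stability, regularity, and finite element error estimates}\label{sec:appl}
\subsection{Stability and regularity of the Monge map}
Recall the notation $\alpha'=\alpha/(3d+19)$.

\begin{theorem}[H\"older stability]\label{thm:stab}
Let $(\rho^+,\rho^-)$ and $(\tilde\rho^+,\tilde\rho^-)$ be admissible pairs with the same mass, and let $T,\tilde T$ be their Monge maps. Then
\[
\int|T-\tilde T|\min\{\rho^+,\tilde\rho^+\}\,dx\le C\big(W_1(\rho^+,\tilde\rho^+)+W_1(\rho^-,\tilde\rho^-)\big)^{\alpha'} .
\]
\end{theorem}
\begin{proof}
Let $\gamma$ be the sum of the two distances. We may assume $0<\gamma\le1$. If $\tilde q^*$ is the optimal flux of the second pair, then $(\tilde\rho^+,\tilde\rho^-,\tilde q^*)$ is a $\gamma$-solution for both pairs. Apply Theorem \ref{thm:main} twice to its flow, with $r=\gamma^{1/(3d+19)}$.
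\end{proof}

\begin{corollary}[Fractional differentiability]\label{cor:reg}
For admissible data,
\[
\|(\rho^+T)(\cdot+z)-\rho^+T\|_{L^1(\R^d)}\le C|z|^{\alpha'}\qquad\text{for all }z\in\R^d .
\]
Consequently $\rho^+T\in W^{s,p}(\R^d;\R^d)$ whenever $p\ge1$ and $0<sp<\alpha'$.
\end{corollary}
\begin{proof}
After a dilation we may assume that the data are supported in $[1/4,3/4]^d$. It suffices to consider $|z|<1/4$. The pair $\rho^\pm(\cdot+z)$ is then admissible, and its Monge map is $T(\cdot+z)-z$. Theorem \ref{thm:stab} and the bound $\|\rho^+(\cdot+z)-\rho^+\|_1\le|z|$ give the estimate. The last assertion follows because $\rho^+T$ is bounded.
\end{proof}

\begin{remark}[Regularity of the data is necessary]\label{rem:example}
Let $Q,Q'\subset\Omega$ be disjoint cubes that differ by a translation along the first axis, and let $y\in[0,1]^d$ be normalized coordinates on $Q'$. For $0\le a\le1/2$ and an integer $k\ge1$, set
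\[
\rho^+:=\chi_Q,\qquad \rho^-_{a,k}:=\big(1+a\cos(2\pi y_1)\cos(2\pi ky_2)\big)\chi_{Q'} .
\]
Every line parallel to the first axis is balanced. So these lines carry the rays, and the Monge map $T_{a,k}$ is the monotone rearrangement on each of them. A direct computation gives, with constants depending on $Q$,
\[
\int_Q|T_{a,k}-T_{0,k}|\ge ca,\qquad W_1(\rho^-_{a,k},\chi_{Q'})\le\frac{Ca}k,\qquad \|\rho_{a,k}^-\|_*\le C(1+ak).
\]
The choice $a=1/2$ shows that the Monge map is not continuous with respect to $W_1$ on bounded subsets of $L^\infty$, even for a fixed uniform source. The choice $a=1/k$ shows that the exponent in Theorem \ref{thm:stab} cannot exceed $1/2$.
\end{remark}

\subsection{The finite element scheme}
Consider two shape-regular simplicial meshes of $\Omega$, of size at most $h$. In \cite{PFP} the second is the uniform refinement of the first, but we do not need this. Let $\mathcal M_h^+$ be the cone of non-negative piecewise constant functions on the first mesh. Let $\mathcal W_h$ be the space of continuous piecewise affine functions with zero mean on the second. For $\delta>0$ and $\mu\in\mathcal M_h^+$, the discrete transport energy is
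\[
\Ene_h(\mu):=\max_{v\in\mathcal W_h}\left(2\int_\Omega fv\,dx-\int_\Omega(\mu+\delta)|\nabla v|^2dx\right)+\int_\Omega\mu\,dx .
\]
We allow the minimization to be inexact. Let $\mu_h\in\mathcal M_h^+$ satisfy $\Ene_h(\mu_h)\le\min\Ene_h+\mathrm{tol}$. Let $u_h$ be the corresponding maximizer, and set $q_h:=(\mu_h+\delta)\nabla u_h\,\chi_\Omega$.

\begin{theorem}[FEM error estimate]\label{thm:fem}
Let the data be admissible. Assume that $\sqrt h\le\dist(\support f,\partial\Omega)$ and that
\[
r:=(\sqrt h+\delta+\mathrm{tol})^{1/(3d+20)}\le1 .
\]
Let $T_h$ be the time-one map of \eqref{eq:flow} for the triple $(\rho^+,\rho^-,q_h)$. Then
\[
\int|T_h-T|\,\rho^+dx+\big\|\,|\eta_r*q_h|-\mu^*\big\|_{L^1}\le C\,(\sqrt h+\delta+\mathrm{tol})^{\alpha/(3d+20)} ,
\]
where $C$ depends only on $d$ and on the shape regularity of the meshes.
\end{theorem}
\begin{proof}
Let $\varrho:=\sqrt h$ and define
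\[
j(x):=-\int\eta_\varrho(z)\,z\int_0^1f(x-tz)\,dt\,dz .
\]
Then $|j|\le\varrho$ and $f=-\divergence(q^*_\varrho+j)$. The flux $q^*$ is supported in the convex hull of $\support f$, so both fields are supported in $\overline\Omega$. Let $\bar\mu\in\mathcal M_h^+$ equal $\varrho+\sup|q^*_\varrho|$ on each element. For $v\in\mathcal W_h$ we have
\[
2\int fv\le2\int\bar\mu|\nabla v|\le\int\bar\mu|\nabla v|^2+\int\bar\mu .
\]
Since $q_\varrho^*$ is $C/\varrho$-Lipschitz, it follows that
\[
\min\Ene_h\le2\int\bar\mu\le2W+C(\varrho+h/\varrho)\le2W+C\sqrt h .
\]

The Galerkin equation reads $\int q_h\cdot\nabla v=\int fv$ for all continuous piecewise affine $v$ on the second mesh. Taking $v=u_h$ and using Young's inequality, we get
\[
2\int|q_h|\le\int(\mu_h+\delta)\big(|\nabla u_h|^2+1\big)=\Ene_h(\mu_h)+\delta\le2W+C(\sqrt h+\delta+\mathrm{tol}).
\]
Taking for $v$ the nodal interpolant of $\psi\in C^2(\overline\Omega)$, we get
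\[
\left|\int q_h\cdot\nabla\psi-\int f\psi\right|\le Ch\|\psi\|_{C^2(\overline\Omega)} .
\]
Thus $(\rho^+,\rho^-,q_h)$ is a $\gamma$-solution with $\gamma=Cr^{3d+20}$. If $r\le1/C$, we apply Theorem \ref{thm:main}. Otherwise the estimate is trivial.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} is not tied to finite elements. Let $\nu^\pm$ be any measures on $\overline\Omega$ with the same mass as $\rho^\pm$, for example quantizations or empirical measures. Let $q$ be an optimal flux between them. Then $(\nu^+,\nu^-,q)$ is a $\gamma$-solution with $\gamma=W_1(\nu^+,\rho^+)+W_1(\nu^-,\rho^-)$. The Monge map is therefore recovered at an algebraic rate, whichever optimal plan the discrete solver returns. The optimal exponents, and the case of data with less than one derivative, are left open here.
\end{remark}

\end{document}
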